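\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\begin{document}

\title{Linearized ADMM for Robust Sparse Recovery: Exact Penalty Thresholds and Convergence without the Kurdyka-{\L}ojasiewicz Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the linearized alternating direction method of multipliers (ADMM) that Wen, Yang, Pei, Yu and Liu proposed for sparse recovery with a smoothed $\ell_1$-loss and a nonconvex penalty. Its known convergence theorem requires a large penalty parameter, and the proof relies on coercivity and the Kurdyka-{\L}ojasiewicz (KL) property. We replace the condition on the penalty parameter by one that is necessary and sufficient, and we remove the other two assumptions for almost all data. For any separable concave penalty, every sensing matrix and almost every measurement vector, the iterates converge linearly from every initial point. For an arbitrary lower semicontinuous penalty and almost every sensing matrix and measurement vector, a bounded sequence of iterates either converges linearly or interpolates the measurements in the limit. If the penalty is separable, the sequence converges in both cases. Counterexamples show that the threshold cannot be lowered and that separability cannot be dropped.
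\end{abstract}

\section{Introduction}

In compressive sensing, a sparse vector $x\in\mathbb R^n$ is estimated from measurements $y\in\mathbb R^m$ that equal $Ax$ up to noise, usually with $m<n$. An $\ell_1$-loss protects the estimate against outliers, and a nonconvex penalty $P$ reduces its bias. Wen, Yang, Pei, Yu and Liu [1] combined the two and smoothed the loss, which gives the problem
\begin{equation}
\min_x\ F(x):=f(Ax-y)+P(x),\qquad f(v):=\frac1\mu\sum_{i=1}^m\sqrt{v_i^2+\varepsilon^2},\tag{1}
\end{equation}
with $\mu,\varepsilon>0$. They solve (1) by an ADMM with penalty parameter $\rho$, in which the two subproblems are linearized with proximal parameters $\tau_1$ and $\tau_2$. Theorem 1 of [1] asserts convergence to a stationary point when $P$ is a KL function, $\tau_1\|A\|^2<1$ and
\begin{equation}
\rho>\frac{\sqrt{36\varepsilon^2+28\tau_2\varepsilon+17\tau_2^2}+\tau_2-2\varepsilon}{2\mu\tau_2\varepsilon}.\tag{2}
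\end{equation}
The proof uses two further properties. One is coercivity of $P$, which fails for the hard-thresholding, smoothly clipped absolute deviation (SCAD) and minimax concave (MC) penalties. The other is the KL property of a potential function, which holds for definable $P$ but is not inherited by sums in general. Moreover, no rate is given, and the parameters used in the experiments of [1] violate (2).

Sufficient conditions for related proximal and linearized schemes appear in [2]--[4]. Themelis and Patrinos [5] found tight penalty bounds for ADMM with exact subproblems, which do not cover the linearized steps. Recent work treats nonsmooth losses by vanishing smoothing [6], [7], or with a fixed penalty under subtransversality [8]. Where these papers prove convergence of the whole sequence, they use a KL assumption in the manner of [9]. Such an assumption is usually verified through definability [10].

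Linear rates are usually derived from the KL exponent $1/2$. This exponent is known for least squares with SCAD or MC [11]. For the $\ell_q$ penalty, it reduces to the same property of the objective restricted to the support [12]. Drusvyatskiy, Ioffe and Lewis [13] proved that semialgebraic composite problems are nondegenerate for generic parameters. Their parameters include a linear term added to the objective. Beyond the semialgebraic setting, Minty's parametrization yields generic results for convex functions under linear perturbations [14], [15, Theorem 9.65]. Problem (1) has no such linear term, and when $m<n$ a change of $y$ perturbs its optimality condition in at most $m$ of the $n$ directions.

\subsection{Contributions}

All results concern the unmodified algorithm of [1], with $\varepsilon>0$ fixed.

First, we find the exact threshold $\rho_*$ that replaces (2). Convergence holds for all $\tau_1<1/\|A\|^2$ when $\rho\ge\rho_*$. When $\rho<\rho_*$, periodic orbits occur on an open set of data. We also find the threshold $\rho_0$ that applies if $\tau_1$ may be taken small. It is zero whenever $\tau_2\le2\varepsilon$.

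Second, for every separable concave penalty and every $A$, we prove linear convergence for almost every $y$. No definability, KL property, coercivity or boundedness of the iterates is assumed. For the penalties listed in [1], we also prove convergence for every $y$.

Third, for almost every $(A,y)$, we prove convergence of bounded iterates for every separable lower semicontinuous penalty. For a nonseparable penalty, we show that convergence can fail only if $Ax^k\to y$, and that such failure does occur.

\subsection{Outline and Notations}

Section II describes the penalties, and Section III recalls the algorithm. Section IV states the convergence results, and Section V shows their sharpness. Section VI concludes. The proofs are in the appendices.

\textit{Notations:} $\|\cdot\|$ is the Euclidean or spectral norm. $\partial$ is the limiting subdifferential, and $g^*$ is the convex conjugate of a function $g$. ``Null'' and ``almost every'' refer to Lebesgue measure. ``Definable'' refers to a fixed o-minimal expansion of the real field. The positive constants $c,C$ do not depend on $k$ and may change from line to line. A sequence converges \emph{linearly} if its distance to its limit is $O(\vartheta^k)$ for some $\vartheta<1$.

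A \emph{desingularizing function} is a continuous concave $\varphi:[0,\eta)\to[0,\infty)$ with $\varphi(0)=0$ that is $C^1$ on $(0,\eta)$ with $\varphi'>0$. The function $F$ is \emph{KL} if every $\bar x\in\operatorname{dom}\partial F$ admits such a $\varphi$ with $\varphi'(F(x)-F(\bar x))\operatorname{dist}(0,\partial F(x))\ge1$ for all $x$ near $\bar x$ that satisfy $0<F(x)-F(\bar x)<\eta$.

\section{Proximity Operator and Penalties}

Throughout, $P:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and bounded below. Its proximity operator is
\[
\operatorname{prox}_{P,\eta}(b)=\arg\min_x\Big\{P(x)+\frac\eta2\|x-b\|^2\Big\},
\]
which is nonempty and may have several elements.

We call $P$ \emph{separable} if $P(x)=\sum_ip_i(x_i)$. We call it a \emph{concave penalty} if $P(x)=\sum_ip_i(|x_i|)$, where each $p_i:[0,\infty)\to\mathbb R$ is concave and bounded below, and hence nondecreasing. The $\ell_0$, $\ell_q$ ($0<q\le1$), hard-thresholding, SCAD and MC penalties are concave penalties, and all are definable in $\mathbb R_{\exp}$.

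For an integer $j\ge1$, let $\Gamma_j$ be the set of pairs $(x,\xi)$ such that
\begin{equation}
P(x')\ge P(x)+\langle\xi,x'-x\rangle-\frac j2\|x'-x\|^2\quad\text{for all }x'.\tag{3}
\end{equation}
Such a $\xi$ belongs to $\partial P(x)$. If $x\in\operatorname{prox}_{P,\eta}(b)$ and $j\ge\eta$, then $(x,\eta(b-x))\in\Gamma_j$. By lower semicontinuity and (3), the set $\Gamma_j$ is closed and $(x,\xi)\mapsto P(x)$ is continuous on it.

Adding (3) for two pairs in $\Gamma_j$ gives $\langle\xi-\xi',x-x'\rangle\ge-j\|x-x'\|^2$. Hence $x$ is a $1$-Lipschitz function of $t=\xi+(j+1)x$ on $\Gamma_j$. We extend this function to a Lipschitz map $X_j:\mathbb R^n\to\mathbb R^n$ and put $\Xi_j(t)=t-(j+1)X_j(t)$. Then
\begin{equation}
(x,\xi)=(X_j(t),\Xi_j(t))\quad\text{for }(x,\xi)\in\Gamma_j,\ t=\xi+(j+1)x.\tag{4}
\end{equation}
This is Minty's parametrization.

\section{The Algorithm}

Put
\[
L=\frac1{\mu\varepsilon},\qquad\gamma=\frac1{\mu\tau_2}.
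\]
The loss $f$ is coercive and satisfies $0\prec\nabla^2f\preceq LI$. Its gradient is a diffeomorphism of $\mathbb R^m$ onto the cube $(-1/\mu,1/\mu)^m$. The augmented Lagrangian for the splitting $v=Ax-y$ is
\[
\mathcal L(v,x,w)=f(v)+P(x)-\langle w,Ax-y-v\rangle+\frac\rho2\|Ax-y-v\|^2 .
\]
With $b^k=x^k-\tau_1A^T(Ax^k-y-v^k-w^k/\rho)$, the iteration of [1] is
\begin{align}
x^{k+1}&\in\operatorname{prox}_{P,\rho/\tau_1}(b^k),\tag{5}\\
v^{k+1}&=\frac{\gamma v^k-\nabla f(v^k)+\rho(Ax^{k+1}-y)-w^k}{\rho+\gamma},\tag{6}\\
w^{k+1}&=w^k-\rho(Ax^{k+1}-y-v^{k+1}).\tag{7}
\end{align}
Equation (17) of [1] prints the parameter in (5) as $\rho$, but its derivation and its analysis use $\rho/\tau_1$. We allow any initial point and any selection in (5). A triple $(v,x,w)$ is \emph{stationary} if $v=Ax-y$, $w=-\nabla f(v)$ and $A^Tw\in\partial P(x)$.

For $k\ge1$ we write $\mathcal L_k=\mathcal L(v^k,x^k,w^k)$ and
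\begin{gather*}
\Delta x^k=x^k-x^{k-1},\qquad a^k=v^k-v^{k-1},\\
r^k=Ax^k-y-v^k,\qquad\xi^k=\frac\rho{\tau_1}(b^{k-1}-x^k).
\end{gather*}
Thus $(x^k,\xi^k)\in\Gamma_j$ for every $j\ge\rho/\tau_1$.

Dividing $f$, $P$ and $w^k$ by $\rho$ leaves $x^k$ and $v^k$ unchanged and replaces $(\rho,L,\gamma)$ by $(1,L/\rho,\gamma/\rho)$. We may therefore assume $\rho=1$ when convenient.

\section{Convergence Analysis}

Define
\begin{align}
\rho_*&=\max\Big\{2\gamma,\ \frac{L-2\gamma+\sqrt{(L-2\gamma)^2+8L^2}}2\Big\},\tag{8}\\
\rho_0&=\max\{0,\ 2L-4\gamma\}.\tag{9}
\end{align}
Since $L-2\gamma<L$, we have $\rho_0<\rho_*$. We work under either of the following conditions.
\begin{itemize}
\item[(C1)] $\rho\ge\rho_*$ and $\tau_1\|A\|^2<1$.
\item[(C2)] $\rho>\rho_0$ and $\tau_1\|A\|^2<\bar\tau$.
\end{itemize}
Here $\bar\tau=(1-\theta)^2/((1-\theta)^2+2)$, where $\theta$ is the constant of Lemma 2. It depends only on $L/\rho$ and $\gamma/\rho$.

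The first two lemmas take $\rho=1$. In that case $\rho\ge\rho_*$ means $2\gamma\le1$ and $2L^2+L\le1+2\gamma$, while $\rho>\rho_0$ means $2L<1+4\gamma$. Put $c_0=(1/\tau_1-\|A\|^2)/2$.

\textbf{Lemma 1.} Let $\rho=1\ge\rho_*$. There are numbers $W_k$ such that, for $k\ge1$,
\[
0\le W_k-\mathcal L_k\le C\|a^k\|^2,\qquad W_{k+1}\le W_k-c_0\|\Delta x^{k+1}\|^2 .
\]

\textbf{Lemma 2.} Let $\rho=1>\rho_0$. There are $\theta\in(0,1)$ and a norm on $\mathbb R^{2m}$, depending only on $L$ and $\gamma$, such that the norm $R_k$ of $(r^k,a^k)$ satisfies, for $k\ge1$,
\[
R_k^2\ge\|r^k\|^2+\frac L2\|a^k\|^2,\qquad R_{k+1}\le\theta R_k+\|A\Delta x^{k+1}\| .
\]

Lemma 1 yields a decrease in terms of $\Delta x^{k+1}$ only. Lemma 2 controls the remaining variables, which allows equality in $\rho\ge\rho_*$.

\textbf{Lemma 3.} Assume (C1) or (C2). There are numbers $E_k$ and $d_k\ge0$, and constants $c,C$ that depend only on $A$ and the parameters, such that for $k\ge2$
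\begin{gather}
E_k\le E_{k-1}-cd_k^2,\qquad|E_k-F(x^k)|\le Cd_k^2,\tag{10}\\
\|\Delta x^k\|+\|r^k\|+\|w^k+\nabla f(Ax^k-y)\|\le Cd_k,\tag{11}\\
\|\xi^k+A^T\nabla f(Ax^k-y)\|\le Cd_k.\tag{12}
\end{gather}
Moreover, $E_k$ and $F(x^k)$ tend to the same finite limit $E_*$, $d_k\to0$, and $Ax^k$ and $P(x^k)$ are bounded. Every cluster point $\bar x$ of $\{x^k\}$ satisfies $F(\bar x)=E_*$ and $(\bar x,-A^T\nabla f(A\bar x-y))\in\Gamma_j$ for $j\ge\rho/\tau_1$.

\textbf{Lemma 4.} Assume (C1) or (C2).

(i) Suppose that a desingularizing function satisfies $\varphi'(F(x^k)-E_*)d_k\ge1$ for all large $k$ with $F(x^k)>E_*$. Then $(v^k,x^k,w^k)$ converges to a stationary point.

(ii) Suppose that $F(x^k)-E_*\le Cd_k^2$ for all large $k$. Then $(v^k,x^k,w^k)$ converges linearly to a stationary point.

The next two lemmas will verify the hypothesis of (ii) for almost all data. The first is a standard form of Sard's theorem. The second is a proximity bound for separable convex minimization, in the spirit of Hochbaum and Shanthikumar [16]. It converts an error in an arbitrary direction of $\mathbb R^n$ into a perturbation of $y$.

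\textbf{Lemma 5.} Let $Z$ be a locally Lipschitz map from an open subset of $\mathbb R^N$ to $\mathbb R^N$. For almost every $z\in\mathbb R^N$, each $\bar t\in Z^{-1}(z)$ has a constant $C$ such that $\|t-\bar t\|\le C\|Z(t)-z\|$ for all $t$ near $\bar t$.

\textbf{Lemma 6.} For each $A$ there is a constant $C_A$ with the following property. Let $\psi$ be a separable closed proper convex function on $\mathbb R^n$ such that $\Psi=\psi\circ A^T$ is proper. If $x\in\partial\psi(\zeta)$ and $\lambda\in\mathbb R^m$, then some $\lambda'$ satisfies
\[
Ax\in\partial\Psi(\lambda'),\qquad\|\lambda'-\lambda\|\le C_A\|\zeta-A^T\lambda\| .
\]

\textbf{Theorem 1.} Let $(v^k,x^k,w^k)$ be generated by (5)--(7) under (C1) or (C2).

(a) Let $P$ be a concave penalty and let $A$ be arbitrary. For every $y$ outside a null set, the sequence converges linearly to a stationary point. If the $p_i$ are definable, it converges to a stationary point for every $y$.

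(b) Let $P$ be arbitrary. For every $(A,y)$ outside a null set, if $\{x^k\}$ is bounded, then the sequence converges linearly to a stationary point or $Ax^k\to y$. If $P$ is separable, the sequence converges to a stationary point in the second case as well.

(c) For every $(A,y)$, if $F$ is KL and $\{x^k\}$ is bounded, then the sequence converges to a stationary point.

The null set in (a) depends only on $P,A,\mu,\varepsilon$. The null set in (b) depends only on $P,\mu,\varepsilon$.

The null sets do not depend on $\rho,\tau_1,\tau_2$ or the initial point. Part (a) therefore holds with probability one for any sensing matrix whenever the noise has a density, even if the initial point and these parameters are chosen from the data. This covers partial cosine transform matrices with Gaussian mixture or $\alpha$-stable noise. In (b) and (c), boundedness is automatic if $P$ is coercive.

The right side of (2) equals $\frac12\big(L-2\gamma+\sqrt{36\gamma^2+28\gamma L+17L^2}\big)$, which exceeds $\rho_*$ for every $\tau_2$. For $\tau_2=\varepsilon$, condition (2) reads $\rho>4/(\mu\varepsilon)$, whereas $\rho_*=2/(\mu\varepsilon)$. The value $3.2/(\mu\varepsilon)$ used in the experiments of [1] is thus covered. The smallest value of $\rho_*$ is $(1+\sqrt{17})/(4\mu\varepsilon)$, attained at $\tau_2=(\sqrt{17}-1)\varepsilon/2$.

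If $\tau_2\le2\varepsilon$, then (C2) admits every $\rho>0$. The price is a smaller $\tau_1$, so we do not claim that this speeds up the method.

\section{Examples of Nonconvergence}

\textbf{Theorem 2.} Fix $\mu,\varepsilon,\tau_2>0$.

(a) Let $\rho<\rho_*$ and $m=n=1$. There are $\tau_1>0$, a coercive semialgebraic $P$, and a nonempty open set of data $(A,y)$ with $\tau_1A^2<1$, for each of which (5)--(7) has a nonconstant periodic orbit. If $\rho<2\gamma$, then $P$ can be taken to be the concave penalty $\beta_0\mathbf 1_{\{x\ne0\}}+\beta_1|x|$ with suitable $\beta_0,\beta_1>0$.

(b) Let $\rho<\rho_0$ and $m=n=1$, and let $P$ be the indicator function of $\{0\}$. For every $\tau_1>0$, every $A$, and every $y$ in an open interval, there is an orbit of period two.

(c) Let $n=m+2$. There is a nonseparable $P$ with the following property. For every $y$, every $A$ whose last $m$ columns are independent, and all parameters satisfying (C1) or (C2), some sequence generated by (5)--(7) is bounded and does not converge.

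By (a), the condition $\rho\ge\rho_*$ is necessary and sufficient for Theorem 1 to hold on the whole range $\tau_1\|A\|^2<1$, even when null sets of data are discarded. If $\tau_2\le(\sqrt{17}-1)\varepsilon/2$, then $\rho_*=2\gamma$, so the threshold is already exact among concave penalties. By (b), no choice of $\tau_1$ compensates for $\rho<\rho_0$. By (c), separability is needed in the last assertion of Theorem 1(b).

The orbits in (a) are sampled sinusoids, an idea used for the heavy-ball method in [17]. The penalty in (c) adapts the classical spiral example for gradient flows [18].

\section{Conclusion}

We determined the exact penalty threshold for the linearized ADMM of [1]. We also showed that randomness in the data can take the place of the KL assumption. For concave penalties, randomness in the noise alone gives linear convergence without coercivity. We have not determined the largest admissible $\tau_1$ for $\rho_0\le\rho<\rho_*$, and our rate constants are not uniform in the data or in $\varepsilon$.

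\appendices

\section{Proof of Lemma 1}

Put $\lambda^k=-w^k$. With $\rho=1$, (6) and (7) give
\begin{equation}
\lambda^k=\nabla f(v^{k-1})+\gamma a^k,\qquad r^k=\lambda^k-\lambda^{k-1}\qquad(k\ge1),\tag{13}
\end{equation}
and therefore
\begin{equation}
r^{k+1}=\nabla f(v^k)-\nabla f(v^{k-1})+\gamma(a^{k+1}-a^k).\tag{14}
\end{equation}

Comparing $x^{k+1}$ with $x^k$ in (5) shows that the $x$-step lowers $\mathcal L$ by at least $c_0\|\Delta x^{k+1}\|^2$. The function $v\mapsto\mathcal L(v,x^{k+1},w^k)-f(v)$ is quadratic, with Hessian $I$ and gradient $-\lambda^{k+1}$ at $v^{k+1}$. So the $v$-step changes $\mathcal L$ by
\[
f(v^{k+1})-f(v^k)-\langle\lambda^{k+1},a^{k+1}\rangle-\tfrac12\|a^{k+1}\|^2 .
\]
The $w$-step adds $\|r^{k+1}\|^2$. With $D_{k+1}=f(v^{k+1})-f(v^k)-\langle\nabla f(v^k),a^{k+1}\rangle$, we obtain, for all $L$ and $\gamma$,
\begin{equation}
\mathcal L_{k+1}-\mathcal L_k\le-c_0\|\Delta x^{k+1}\|^2+D_{k+1}-(\gamma+\tfrac12)\|a^{k+1}\|^2+\|r^{k+1}\|^2.\tag{15}
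\end{equation}

Let $\ell$ be the positive root of $2\ell^2+\ell=1+2\gamma$. The hypothesis gives $\ell\ge L$ and $\ell>\frac12\ge\gamma$. Hence $\phi(v)=\frac\ell2\|v\|^2-f(v)$ is convex and has an $\ell$-Lipschitz gradient. Put
\begin{align*}
g^k&=\nabla\phi(v^k)-\nabla\phi(v^{k-1}),\\
B_k&=\phi(v^k)-\phi(v^{k-1})-\langle\nabla\phi(v^{k-1}),a^k\rangle .
\end{align*}
The standard inequalities for smooth convex functions give
\begin{equation}
\frac{\|g^k\|^2}{2\ell}\le B_k\le\frac\ell2\|a^k\|^2,\qquad\langle a^k,g^k\rangle\ge\frac{\|g^k\|^2}\ell.\tag{16}
\end{equation}
We also use convexity across two steps. The inequality $\phi(v^{k+1})\ge\phi(v^{k-1})+\langle\nabla\phi(v^{k-1}),a^k+a^{k+1}\rangle$ reads
\begin{equation}
B_{k+1}+B_k+\langle g^k,a^{k+1}\rangle\ge0.\tag{17}
\end{equation}

Let $s=a^{k+1}-a^k$ and $\chi=\gamma(\ell-\gamma)>0$. We have $D_{k+1}=\frac\ell2\|a^{k+1}\|^2-B_{k+1}$. By (14), $r^{k+1}=\ell a^k+\gamma s-g^k$, and
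\[
\|\ell a^k+\gamma s\|^2=\ell(\ell-\gamma)\|a^k\|^2+\ell\gamma\|a^{k+1}\|^2-\chi\|s\|^2 .
\]
Put $V_k=\mathcal L_k+\ell(\ell-\gamma)\|a^k\|^2$. Since $\gamma+\frac12=\ell^2+\frac\ell2$, (15) becomes
\begin{align*}
V_{k+1}-V_k\le{}&-c_0\|\Delta x^{k+1}\|^2-B_{k+1}-\chi\|s\|^2\\
&-2\gamma\langle g^k,s\rangle-2\ell\langle a^k,g^k\rangle+\|g^k\|^2 .
\end{align*}

Let $\alpha=\max\{0,2\gamma(2\gamma-\ell)/\ell\}$. If $\alpha>0$, then $2\ell^2-1=2\gamma-\ell>0$. This gives $\ell>2/3$ and $\alpha\le(1-\ell)/\ell<\frac12$. So $0\le\alpha<\frac12$ in all cases. By (17) and by completing a square,
\begin{gather*}
-\alpha\langle g^k,s\rangle\le\alpha\big(\langle a^k,g^k\rangle+B_k+B_{k+1}\big),\\
-\chi\|s\|^2-(2\gamma-\alpha)\langle g^k,s\rangle\le\frac{(2\gamma-\alpha)^2}{4\chi}\|g^k\|^2 .
\end{gather*}
For $W_k=V_k+(1-\alpha)B_k$, these bounds and (16) yield
\begin{align*}
&W_{k+1}-W_k+c_0\|\Delta x^{k+1}\|^2\\
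&\quad\le-(1-2\alpha)B_k-(2\ell-\alpha)\langle a^k,g^k\rangle+\Big(1+\frac{(2\gamma-\alpha)^2}{4\chi}\Big)\|g^k\|^2\\
&\quad\le-\kappa\|g^k\|^2,\qquad\kappa:=1+\frac{1-4\alpha}{2\ell}-\frac{(2\gamma-\alpha)^2}{4\chi}.
\end{align*}
If $\alpha=0$, then $2\gamma\le\ell$ and $\kappa=1+\frac1{2\ell}-\frac\gamma{\ell-\gamma}>0$. If $\alpha>0$, then $2\gamma-\alpha=4\chi/\ell$ and
\[
\kappa=\frac{\ell^2+\ell/2-4\gamma^2}{\ell^2}=\frac{(1-2\gamma)(1+4\gamma)}{2\ell^2}\ge0 .
\]
The bounds on $W_k-\mathcal L_k$ follow from (16). \hfill$\square$

\section{Proof of Lemma 2}

Let $\nu=\max\{\gamma,L-\gamma\}\ge L/2$ and $\beta=1+2\gamma-2\nu$. The hypothesis gives $\beta>0$. From $0\preceq\nabla^2f\preceq LI$, (13) and (14), the vector $e^k=\nabla f(v^k)-\lambda^k$ satisfies
\begin{equation}
\|e^k\|\le\nu\|a^k\|,\qquad r^{k+1}=\gamma a^{k+1}+e^k.\tag{18}
\end{equation}
Since $r^k+A\Delta x^{k+1}=r^{k+1}+a^{k+1}$,
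\begin{align*}
\|r^k+A\Delta x^{k+1}\|^2&=\|r^{k+1}\|^2+(1+2\gamma)\|a^{k+1}\|^2+2\langle e^k,a^{k+1}\rangle\\
&\ge\|r^{k+1}\|^2+(\nu+\beta)\|a^{k+1}\|^2-\nu\|a^k\|^2 .
\end{align*}
Also, $\|r^{k+1}\|^2\le2\nu^2(\|a^{k+1}\|^2+\|a^k\|^2)$ by (18). Define
\[
R_k^2=\Big(1+\frac\beta{8\nu^2}\Big)\|r^k\|^2+\Big(\nu+\frac{3\beta}4\Big)\|a^k\|^2 .
\]
The last two inequalities give
\[
R_{k+1}^2\le\|r^k+A\Delta x^{k+1}\|^2+(\nu+\beta/4)\|a^k\|^2 .
\]
The triangle inequality now proves the lemma with
\[
\theta^2=\max\Big\{\frac{8\nu^2}{8\nu^2+\beta},\ \frac{4\nu+\beta}{4\nu+3\beta}\Big\}<1 .
\]
\hfill$\square$

\section{Proof of Lemma 3}

Take $\rho=1$. Under (C1), let $\iota=0$ and take $W_k$ from Lemma 1. Under (C2), let $\iota=1$ and $W_k=\mathcal L_k$. In both cases
\[
W_{k+1}\le W_k-c_0\|\Delta x^{k+1}\|^2+\iota R_{k+1}^2,\qquad c_0>\frac{\iota\|A\|^2}{(1-\theta)^2}.
\]
For (C2), this follows from (15), the bound $D_{k+1}\le\frac L2\|a^{k+1}\|^2$ and the definition of $\bar\tau$. Lemma 2 gives
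\[
R_{k+1}^2\le\theta R_k^2+\frac{\|A\|^2}{1-\theta}\|\Delta x^{k+1}\|^2 .
\]
Choose $M$ slightly larger than $\iota\theta/(1-\theta)$, so that $M>\theta(M+\iota)$ and $c_0>(M+\iota)\|A\|^2/(1-\theta)$. Then
\[
E_k=W_k+MR_k^2,\qquad d_k=\|\Delta x^k\|+R_{k-1}
\]
satisfy the first inequality in (10), and $R_k\le Cd_k$.

We have
\[
\mathcal L_k-F(x^k)=f(v^k)+\langle\lambda^k,r^k\rangle-f(v^k+r^k)+\tfrac12\|r^k\|^2,
\]
which is $O(R_k^2)$ by (18). This proves the rest of (10). Inequality (11) also follows from (18). For (12), use (18) together with
\[
\xi^k=-\Delta x^k/\tau_1-A^T(\lambda^{k-1}+r^{k-1}),\qquad Ax^k-y=v^{k-1}+r^{k-1}+A\Delta x^k .
\]

To bound $E_k$ from below, we use a summation argument as in [19]. By (13),
\[
E_k\ge\mathcal L_k\ge\inf P+\tfrac12\big(\|\lambda^k\|^2-\|\lambda^{k-1}\|^2\big).
\]
The partial sums of $\sum_k(E_k-\inf P)$ are therefore bounded below. As $E_k$ is nonincreasing, this forces $E_k\ge\inf P$. Hence $E_k\downarrow E_*$, $d_k\to0$ and $F(x^k)\to E_*$. Since $f$ is coercive and $P$ is bounded below, $Ax^k$ and $P(x^k)$ are bounded. The claim on cluster points follows from (12), the closedness of $\Gamma_j$, and the continuity of $P$ on $\Gamma_j$. \hfill$\square$

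\section{Proof of Lemma 4}

Put $\delta_k=E_k-E_*\ge0$. If some $\delta_k$ is zero, then all later $d_k$ vanish. We may thus assume $\delta_k>0$ for all $k$.

(i) By (10), either $Cd_k^2\ge\delta_k/2$ or $F(x^k)-E_*\ge\delta_k/2$. Since $\varphi'$ is nonincreasing, the concave function $\varphi_1(t)=2\varphi(t/2)+\sqrt{8Ct}$ satisfies $\varphi_1'(\delta_k)d_k\ge1$ for large $k$ in both cases. As in [9], we obtain $\varphi_1(\delta_k)-\varphi_1(\delta_{k+1})\ge cd_{k+1}^2/d_k$, and therefore
\[
2d_{k+1}\le d_k+\frac{\varphi_1(\delta_k)-\varphi_1(\delta_{k+1})}c .
\]
Summing gives $\sum_kd_k<\infty$. By (11), the three sequences converge, and Lemma 3 shows that the limit is stationary.

(ii) By (10), $\delta_k\le Cd_k^2\le C'(\delta_{k-1}-\delta_k)$ for large $k$. So $\delta_k$ and $d_k$ decay geometrically, and (11) gives linear convergence. \hfill$\square$

\section{Proofs of Lemmas 5 and 6}

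\textit{Lemma 5.} By Rademacher's theorem, $Z$ is differentiable outside a null set. The image of this set is null because $Z$ is locally Lipschitz. By the area formula, the image of the set where the derivative is singular is also null [20, Chapter 3]. For $z$ outside these two images, $Z$ has an invertible derivative at every point of $Z^{-1}(z)$, which gives the inequality. \hfill$\square$

\textit{Lemma 6.} Let $\mathcal R$ be the range of $A^T$ and let $\delta=\|\zeta-A^T\lambda\|$. Take any $\zeta'\in\mathcal R\cap\operatorname{dom}\psi$ and put $t=\zeta'-\zeta$. The polyhedron
\[
\{g\in\mathcal R:\ \min(0,t_i)\le g_i\le\max(0,t_i)\ \text{for all }i\}
\]
contains $0$. The point $t$ satisfies its inequality constraints and lies within $\delta$ of $\mathcal R$.

Hoffman's bound [21] states that the distance to a nonempty polyhedron is at most a constant times the constraint violation, where the constant does not depend on the right-hand sides. Hence some $g$ in the polyhedron satisfies $\|t-g\|\le C\delta$, with $C$ depending only on $A$.

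The points $\zeta+g$ and $\zeta'-g$ lie coordinatewise between $\zeta$ and $\zeta'$, and their sum is $\zeta+\zeta'$. Separability and convexity give
\[
\psi(\zeta+g)+\psi(\zeta'-g)\le\psi(\zeta)+\psi(\zeta').
\]
Since $\psi(\zeta+g)\ge\psi(\zeta)+\langle x,g\rangle$, the function $\psi-\langle x,\cdot\rangle$ is no larger at $\zeta'-g$ than at $\zeta'$. The point $\zeta'-g$ lies in $\mathcal R$ and within $C\delta$ of $\zeta$. By compactness and lower semicontinuity, $\psi-\langle x,\cdot\rangle$ thus attains its minimum over $\mathcal R$ at some $\zeta''$ with $\|\zeta''-\zeta\|\le C\delta$.

Put $\lambda'=\lambda+(A^T)^\dagger(\zeta''-A^T\lambda)$, where $\dagger$ denotes the pseudoinverse. Then $\lambda'$ minimizes $\Psi-\langle Ax,\cdot\rangle$, and $\|\lambda'-\lambda\|\le C_A\delta$. \hfill$\square$

\section{Proof of Theorem 1}

\subsection{Part (a)}

\textit{Step 1: an upper bound that depends only on $Ax$.} The construction is a form of Toland's duality [22]. Fix a sign pattern $\sigma\in\{-1,0,1\}^n$. If $\sigma_i\ne0$, define
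\[
q_i(t)=\begin{cases}-p_i(|t|),&\sigma_it>0,\\-p_i(0+),&t=0,\\+\infty,&\sigma_it<0.\end{cases}
\]
If $\sigma_i=0$, let $q_i(0)=-p_i(0)$ and $q_i=+\infty$ elsewhere. Then $Q(x)=\sum_iq_i(x_i)$ is closed, proper and convex, and $Q(x)=-P(x)$ whenever $\operatorname{sign}x=\sigma$. Put
\[
\psi=Q^*,\qquad\Psi=\psi\circ A^T,\qquad H=\Psi^*,\qquad\Theta(u)=f(u-y)-H(u).
\]
All of these depend on $\sigma$, but only $\Theta$ depends on $y$.

Suppose that $\operatorname{sign}x^k=\sigma$ infinitely often, and consider only those $k$. Write $u^k=Ax^k$ and $\zeta^k=-\xi^k$. If $\sigma_i\ne0$, then $t\mapsto p_i(|t|)$ is concave near $x_i^k$, so (3) forces it to be differentiable there with derivative $\xi_i^k$. If $\sigma_i=0$, then $\partial q_i(0)=\mathbb R$. It follows that $\zeta^k\in\partial Q(x^k)$ and
\begin{equation}
x^k\in\partial\psi(\zeta^k),\qquad\psi(\zeta^k)=\langle\zeta^k,x^k\rangle+P(x^k),\qquad\zeta_i^kx_i^k\le0.\tag{19}
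\end{equation}

Let $\bar u$ be a cluster point of these $u^k$, and put $\bar\lambda=\nabla f(\bar u-y)$. Pass to a subsequence along which $u^k\to\bar u$ and each $x_i^k$ converges in $[-\infty,\infty]$. By (12), $\zeta^k\to\bar\zeta:=A^T\bar\lambda$.

We claim that $\limsup\langle\zeta^k-\bar\zeta,x^k\rangle\le0$. Coordinates with a finite limit contribute terms that tend to zero. If $|x_i^k|\to\infty$, then $p_i$ is bounded, because $P(x^k)$ is bounded. Its slope then tends to zero, so $\bar\zeta_i=0$, and the term is nonpositive by (19). This proves the claim.

Now $\langle\zeta^k,x^k\rangle=\langle\bar\lambda,u^k\rangle+\langle\zeta^k-\bar\zeta,x^k\rangle$ and $P(x^k)\to E_*-f(\bar u-y)$. Lower semicontinuity of $\psi$ and (19) give
\begin{equation}
\Psi(\bar\lambda)\le\langle\bar\lambda,\bar u\rangle+E_*-f(\bar u-y).\tag{20}
\end{equation}
In particular, $\Psi$ is proper.

By the definition of the conjugate, $H(Ax)\le Q(x)$ and $H(u)\ge\langle\bar\lambda,u\rangle-\Psi(\bar\lambda)$. We combine these with (20) and $\nabla^2f\preceq LI$. For every $k$ with sign pattern $\sigma$ and every cluster point $\bar u$ as above, this gives
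\begin{equation}
F(x^k)\le\Theta(u^k)\le E_*+\frac L2\|u^k-\bar u\|^2.\tag{21}
\end{equation}
Finally, Lemma 6, (19) and (12) provide vectors $\tilde\lambda^k$ with
\begin{equation}
u^k\in\partial\Psi(\tilde\lambda^k),\qquad\|\tilde\lambda^k-\nabla f(u^k-y)\|\le Cd_k.\tag{22}
\end{equation}

\textit{Step 2: almost every $y$.} For each $\sigma$ for which $\Psi$ is proper, let $J=\operatorname{prox}_{\Psi,1}$. Both $J$ and $I-J$ are nonexpansive. On the open set $\{t\in\mathbb R^m:\|J(t)\|_\infty<1/\mu\}$, define the locally Lipschitz map
\[
Y_\sigma(t)=t-J(t)-(\nabla f)^{-1}(J(t)).
\]
Let $y$ lie outside the null sets that Lemma 5 assigns to these finitely many maps.

Suppose that the hypothesis of Lemma 4(ii) fails. Then there are indices $k_l\to\infty$ with $F(x^{k_l})-E_*>l\,d_{k_l}^2$. We may assume that they share a sign pattern $\sigma$ and that $u^{k_l}\to\bar u$.

Along these indices put $t^k=u^k+\tilde\lambda^k$. By (22), $J(t^k)=\tilde\lambda^k$ and $t^k\to\bar t=\bar u+\bar\lambda$. Hence $J(\bar t)=\bar\lambda$ and $Y_\sigma(\bar t)=y$. Since $(\nabla f)^{-1}$ is Lipschitz near $\bar\lambda$, for large $l$ we have
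\[
\|Y_\sigma(t^k)-y\|=\|(\nabla f)^{-1}(\nabla f(u^k-y))-(\nabla f)^{-1}(\tilde\lambda^k)\|\le Cd_k .
\]
Lemma 5 gives $\|u^k-\bar u\|\le\|t^k-\bar t\|\le Cd_k$. Then (21) gives $F(x^k)-E_*\le Cd_k^2$, which contradicts the choice of $k_l$. Lemma 4(ii) therefore applies.

\textit{Step 3: definable penalties and arbitrary $y$.} We use the nonsmooth KL inequality of [10] in the following form. Let $G$ be lower semicontinuous and definable, let $U$ be bounded, and let $G_*\in\mathbb R$. Then there is a desingularizing function on some $[0,\eta)$ such that $\varphi'(|G(u)-G_*|)\|g\|\ge1$ whenever $u\in U$, $0<|G(u)-G_*|<\eta$ and $g\in\partial G(u)$.

For each $\sigma$ that occurs infinitely often, apply this to $G=-\Theta$ and $G_*=-E_*$, with $U$ containing all the $u^k$. By (21) and the boundedness of $u^k$, we have $\Theta(u^k)\to E_*$ along the indices with pattern $\sigma$. By (22), the vector $\tilde\lambda^k-\nabla f(u^k-y)$ belongs to $\partial G(u^k)$ and has norm at most $Cd_k$. For large $k$ with $F(x^k)>E_*$, (21) and concavity give
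\[
C\varphi'(F(x^k)-E_*)d_k\ge C\varphi'(\Theta(u^k)-E_*)d_k\ge1 .
\]
The sum of the functions $C\varphi$ over these patterns satisfies the hypothesis of Lemma 4(i).

\subsection{Part (b)}

\textit{Step 1: the null set.} For $j\ge1$ and $1\le l\le m$, we define a map $Z_{j,l}$ as follows. Its arguments are $t\in\mathbb R^n$, a vector $v\in\mathbb R^m$ with $v_l\ne0$, and the $m-1$ rows $A_{-l}$ of a matrix other than row $l$. Because $(\nabla f(v))_l\ne0$, the equation
\[
\Xi_j(t)+A^T\nabla f(v)=0
\]
determines row $l$ uniquely. With $A$ completed in this way, put
\[
Z_{j,l}(t,v,A_{-l})=(A,\ AX_j(t)-v).
\]
This map is locally Lipschitz, and its domain and target both have dimension $mn+m$. Let $(A,y)$ lie outside the countably many null sets that Lemma 5 assigns to these maps. Fix $j\ge\rho/\tau_1$.

\textit{Step 2: a cluster point with nonzero residual.} Suppose that $\bar x$ is a cluster point and that $\bar v=A\bar x-y$ has $\bar v_l\ne0$. Put $\bar t=-A^T\nabla f(\bar v)+(j+1)\bar x$. By Lemma 3 and (4), $Z_{j,l}(\bar t,\bar v,A_{-l})=(A,y)$.

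Let $t^k=\xi^k+(j+1)x^k$ and $\hat e^k=\xi^k+A^T\nabla f(Ax^k-y)$, so that $\|\hat e^k\|\le Cd_k$. If $k$ is large and $x^k$ is close to $\bar x$, then $(t^k,Ax^k-y)$ is close to $(\bar t,\bar v)$. By (4),
\[
Z_{j,l}(t^k,Ax^k-y,A_{-l})=(A',\ y+(A'-A)x^k),
\]
where $A'$ is obtained by subtracting $(\hat e^k)^T/(\nabla f(Ax^k-y))_l$ from row $l$ of $A$. This pair is within $Cd_k$ of $(A,y)$. Lemma 5 thus gives $\delta>0$ such that, for all large $k$,
\begin{equation}
\|x^k-\bar x\|\le\delta\quad\Longrightarrow\quad\|x^k-\bar x\|\le Cd_k.\tag{23}
\end{equation}
Since $d_k\to0$ and $\Delta x^k\to0$, an iterate with large index that lies in this ball has its successor in the ball. So the conclusion of (23) holds for all large $k$. By (3) and the convexity of $f$,
\[
F(x^k)-F(\bar x)\le\langle\hat e^k,x^k-\bar x\rangle+\frac j2\|x^k-\bar x\|^2\le Cd_k^2 .
\]
As $F(\bar x)=E_*$, Lemma 4(ii) gives linear convergence.

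\textit{Step 3: zero residual.} Otherwise, every point $x$ of the cluster set $\Omega$ satisfies $Ax=y$, and hence $(x,0)\in\Gamma_j$. Boundedness gives $Ax^k\to y$.

Now let $P=\sum_ip_i(x_i)$ be separable. The set $\Omega$ is compact, and it is connected because $\Delta x^k\to0$. Its projection on coordinate $i$ is therefore a compact interval $I_i$. For $s,s'\in I_i$, (3) gives $|p_i(s)-p_i(s')|\le\frac j2|s-s'|^2$. So $p_i$ is constant on $I_i$.

Choose $\bar x\in\Omega$ for which the set $S=\{i:\bar x_i\in\operatorname{int}I_i\}$ has the largest cardinality. Let $\mathcal B$ be a closed ball of radius $\delta$ about $\bar x$. Take $\delta$ smaller than the length of every nondegenerate $I_i$, and so small that $x_i\in\operatorname{int}I_i$ for all $x\in\mathcal B$ and $i\in S$. Let $\Pi$ be the orthogonal projection onto
\[
\mathcal V=\{h\in\mathbb R^n:\ Ah=0,\ h_i=0\text{ for }i\notin S\}.
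\]

If $x\in\Omega\cap\mathcal B$ and $i\notin S$, then $x_i$ is an endpoint of $I_i$ by maximality, so $x_i=\bar x_i$. Hence $\Omega\cap\mathcal B\subset\bar x+\mathcal V$. This implies
\begin{equation}
(I-\Pi)(x^k-\bar x)\to0\quad\text{along the indices with }x^k\in\mathcal B.\tag{24}
\end{equation}
If $x^k\in\mathcal B$, then $\xi_i^k=0$ for $i\in S$, because $p_i$ is constant near $x_i^k$. Since $\Delta x^k+(\tau_1/\rho)\xi^k$ lies in the range of $A^T$, we get
\begin{equation}
x^k\in\mathcal B\quad\Longrightarrow\quad\Pi\Delta x^k=0.\tag{25}
\end{equation}

Choose $k_0$ with $\|x^{k_0}-\bar x\|\le\delta/4$, so large that from $k_0$ on the steps $\Delta x^k$ and the vectors in (24) have norm at most $\delta/4$. Suppose that $k\ge k_0$, $x^k\in\mathcal B$ and $\Pi x^k=\Pi x^{k_0}$. Then $\|x^k-\bar x\|\le\delta/2$, so $x^{k+1}\in\mathcal B$, and (25) gives $\Pi x^{k+1}=\Pi x^{k_0}$. By induction and (24), $x^k$ converges. Lemma 3 gives the convergence of $v^k$ and $w^k$ and the stationarity of the limit.

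\subsection{Part (c)}

The cluster set $\Omega$ is compact and consists of stationary points of $F$, and $F=E_*$ on $\Omega$. By [9, Lemma 6], a single desingularizing function gives the KL inequality at all points near $\Omega$ with values slightly above $E_*$. By (12), $\operatorname{dist}(0,\partial F(x^k))\le Cd_k$. So Lemma 4(i) applies. \hfill$\square$

\section{Proof of Theorem 2}

We take $\rho=1$ in parts (a) and (b). Let $m=n=1$. For an $N$-periodic sequence $v^k$, put
\begin{equation}
\lambda^k=f'(v^{k-1})+\gamma(v^k-v^{k-1}),\qquad\hat v^k=v^k+\lambda^k-\lambda^{k-1}.\tag{26}
\end{equation}
If $\hat v^k=Ax^k-y$, then $(v^k,x^k,-\lambda^k)$ satisfies (6) and (7), and $b^k=x^k-\tau_1A(2\lambda^k-\lambda^{k-1})$. Only (5) then remains to be arranged.

\subsection{Part (a)}

We linearize (26) at a constant sequence $\bar v<0$. The number $h=f''(\bar v)$ can be given any value in $(0,L)$. On the mode $e^{\mathrm i\omega k}$, the derivative of $v\mapsto\lambda$ is multiplication by $K=h+(\gamma-h)d$, where $d=1-e^{-\mathrm i\omega}$. The derivative of $v\mapsto\hat v$ is multiplication by $1+dK$.

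For fixed $N$, the latter derivative is invertible on $N$-periodic sequences for all but finitely many $h$. For such $h$, the inverse function theorem determines $v^k$ and $b^k$ smoothly from a small $N$-periodic sequence $x^k$ and data $(A,y)$ near $(1,-\bar v)$.

At $(A,y)=(1,-\bar v)$, take $\omega=2\pi/N$ and $x^k=\delta\cos\omega k$. Then
\begin{gather*}
b^k=\bar b+\delta\operatorname{Re}(Be^{\mathrm i\omega k})+O(\delta^2),\\
\bar b=-\tau_1f'(\bar v)>0,\qquad B=1-\frac{\tau_1(1+d)K}{1+dK}.
\end{gather*}
We claim that $N$, $h$ and $\tau_1\in(0,1)$ can be chosen so that
\begin{equation}
B\ne0,\qquad|\arg B-\omega|<\omega/2.\tag{27}
\end{equation}

If $2\gamma>1$, take $N=2$ and $h$ so small that $K=2\gamma-h>1$. For $\tau_1$ close to $1$, the number $B=1-3\tau_1K/(1+2K)$ lies in $(-\frac12,0)$. Thus $\arg B=\pi=\omega$.

If $2\gamma\le1$, then $1<\rho_*$ means $2L^2+L>1+2\gamma$. Choose $h<\min\{L,1\}$ with $2h^2+h>1+2\gamma$. As $\omega\to0$,
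\[
B=1-\tau_1h+\mathrm i\tau_1(h^2-\gamma)\omega+O(\omega^2).
\]
The ratio $\tau_1(h^2-\gamma)/(1-\tau_1h)$ is zero at $\tau_1=0$ and exceeds $\frac12$ at $\tau_1=1$. Choose $\tau_1\in(0,1)$ for which it lies in $(\frac12,\frac32)$, and then take $N$ large. This gives (27), which survives the small change of $h$ that may be needed for invertibility.

By (27), the leading term of $b^{k-1}-\bar b$ is a positive multiple of $\cos(\omega k+\omega')$ with $|\omega'|<\omega/2$. If $\cos\omega k>\cos\omega l$, then the angular distances from $\omega k$ and $\omega l$ to $0$ differ by at least $\omega$, so the shift by $\omega'$ preserves their order. Hence, for a small fixed $\delta>0$,
\[
x^k>x^l\quad\Longrightarrow\quad b^{k-1}>b^{l-1}.
\]
Let $s_1<\dots<s_M$ be the distinct values of $x^k$. We can choose $-\infty=t_0<t_1<\dots<t_M=+\infty$ such that $x^k=s_i$ implies $b^{k-1}\in(t_{i-1},t_i)$. Let $P=+\infty$ off $\{s_1,\dots,s_M\}$, let $P(s_1)=0$, and define the other values by
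\[
\tau_1P(s_{i+1})+\tfrac12s_{i+1}^2-\tau_1P(s_i)-\tfrac12s_i^2=t_i(s_{i+1}-s_i).
\]
Then $\operatorname{prox}_{P,1/\tau_1}(b)=\{s_i\}$ for $b\in(t_{i-1},t_i)$, so (5) holds. For nearby $(A,y)$, keep the same $x^k$. The corresponding $b^k$ stay in the same open intervals, so the periodic orbit persists.

It remains to give a concave penalty when $2\gamma>1$. Keep $N=2$, $h$ and $\tau_1$ as above, and let $x^k$ alternate between $0$ and $s>0$. Write $b_+$ for the value of $b^k$ when $x^k=0$, and $b_-$ for its value when $x^k=s$. At $(A,y)=(1,-\bar v)$ and $s=0$, both equal $\bar b>0$, and
\[
\partial_sb_\pm=\tfrac12(1-\tau_1h\mp B).
\]
So for a small fixed $s>0$ we have $b_+>b_->0$, $b_+>s$ and $\partial_s(b_+-s)<0$. Choose $\beta_0,\beta_1>0$ with
\[
\tau_1\beta_1=b_+-s,\qquad s-(b_+-b_-)<\sqrt{2\tau_1\beta_0}<s .
\]
For $b>0$, the proximity operator of $\beta_0\mathbf 1_{\{x\ne0\}}+\beta_1|x|$ returns $b-\tau_1\beta_1$ if this number exceeds $\sqrt{2\tau_1\beta_0}$, and it returns $0$ if this number is smaller. It therefore sends $b_+$ to $s$ and $b_-$ to $0$. For nearby $(A,y)$, the implicit function theorem solves $b_+-s=\tau_1\beta_1$ for $s$, and the strict inequalities persist.

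\subsection{Part (b)}

Take $x^k=0$, so that (5) holds, and take $v^k=-y+(-1)^ks$. By (26), the condition $\hat v^k=-y$ is equivalent to
\[
f'(s-y)+f'(s+y)=(1+4\gamma)s .
\]
The left side is bounded, vanishes at $s=0$, and has slope $2f''(y)$ there. A root $s>0$ therefore exists whenever $2f''(y)>1+4\gamma$. Since $2L>1+4\gamma$, this holds for all $y$ near $0$.

\subsection{Part (c)}

Write $x=(z,t)\in\mathbb R^2\times\mathbb R^m$, and let $z(s)=(1+1/s)(\cos s,\sin s)$ for $s\ge1$. Define $P(z(s),t)=e^{-s}$. Put $P(z,t)=0$ if $\|z\|=1$, and $P=+\infty$ at all remaining points. This function is lower semicontinuous and nonnegative.

Start from $v^0=w^0=0$ and $x^0=(z(s_0),t^0)$, where $Ax^0=y$ and $s_0$ is large. With $v^{-1}=0$, the first relation in (13) also holds for $k=0$. The proof of Lemma 3 then gives (10)--(12) for all $k\ge1$, with $E_0=F(x^0)$. Put $\delta_k=E_k-f(0)$. Then $\delta_0=e^{-s_0}$, and $\delta_k\ge0$ because $E_*\ge f(0)$. All constants below are independent of $s_0$.

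By (10), $F(x^k)-f(0)\le Ce^{-s_0}$. So $Ax^k-y$ stays in a fixed bounded set, and $x^k$ is bounded. On that set, $f(v)-f(0)\le C\|\nabla f(v)\|^2$. The last $m$ entries of $\xi^k$ vanish, so (12) gives $\|\nabla f(Ax^k-y)\|\le Cd_k$. With (10) and (11), we obtain a constant $M$ such that
\begin{equation}
\delta_k\le P(x^k)+M(\delta_{k-1}-\delta_k),\qquad\|\Delta x^k\|^2\le M\delta_{k-1}.\tag{28}
\end{equation}

Choose $\eta\in(0,1)$ with $2M(e^\eta-1)\le1$. We show by induction that $z^k=z(s_k)$ with $\delta_k\le2e^{-s_k}$ and $|s_k-s_{k-1}|<\eta$. Suppose that $z^{k-1}=z(s_{k-1})$ and $\delta_{k-1}\le2e^{-s_{k-1}}$. The bound $P(x^{k-1})\le Ce^{-s_0}$ shows that $s_{k-1}$ is large. By (28), $\|\Delta x^k\|\le\sqrt{2M}e^{-s_{k-1}/2}$.

Comparing radii, $z(s)$ is at distance at least $\eta/(s(s+1))$ from the unit circle and from every $z(s')$ with $|s'-s|\ge\eta$. For large $s_0$ it follows that $z^k=z(s_k)$ with $|s_k-s_{k-1}|<\eta$. Then (28) gives
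\[
(1+M)\delta_k\le(1+2Me^\eta)e^{-s_k}\le2(1+M)e^{-s_k},
\]
which completes the induction.

At a cluster point $\bar x$, we have $\nabla f(A\bar x-y)=0$, and hence $(\bar x,0)\in\Gamma_j$. This is impossible on the spiral, along which $P$ decreases to first order. So $s_k\to\infty$, with increments smaller than $1$. The sequence $z^k$ therefore winds around the unit circle indefinitely and does not converge. \hfill$\square$

\end{document}
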